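\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }

\begin{document}

\title[Largest eigenvalue of configuration model: a short proof]
{Largest eigenvalue of the configuration model\\
with large comparable degrees: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the configuration model on $n$ vertices, conditioned to be simple, with degrees that are all of the same order, diverge, and are $o(\sqrt n\,)$. Dionigi, Garlaschelli, Hazra and den Hollander found the expectation of its largest adjacency eigenvalue up to $o(1)$, together with a weak law of large numbers. We give a short self-contained proof of their theorem that needs no bound on the second eigenvalue or on the norm of the centred adjacency matrix. The tools are a three-term expansion with an exact remainder and an edge switching. Under the same assumptions, the proof also shows that the difference between the eigenvalue and their formula tends to zero in $L^2$, at an explicit rate.
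\end{abstract}

\maketitle

\section{Introduction and main results}

\head{Motivation.}
A random graph can be made to fit a list of degrees in two ways. Imposing the degrees exactly gives the configuration model, and imposing them on average gives the Chung--Lu model. When the degrees are large and comparable, the largest eigenvalue of the adjacency matrix has the same leading order in both models, so a difference between them must be sought in the next term.

For graphs with independent edges, the computation of this term goes back to F\"uredi and Koml\'os \cite{FK}. It was extended to sparse Erd\H{o}s--R\'enyi graphs in \cite{EKYY} and to Chung--Lu graphs in \cite{CLT}. For the configuration model the term was identified by Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH}. Their proof, the only one we know of, expands the eigenvalue in an infinite series, which is controlled by the norm of the centred adjacency matrix. Most of their paper is devoted to bounding this norm by the Kahn--Szemer\'edi method \cite{FKS}, as adapted in \cite{BFSU}. This involves a net on the sphere, martingale estimates for the light pairs, and a discrepancy property followed by a case analysis for the heavy pairs. In the present paper we show that the norm bound can be dispensed with.

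\head{Main theorem.}
Let $d=(d_a)_{a\in[n]}$ be the degree sequence of some simple graph on $[n]=\{1,\dots,n\}$, and put
\[
m_0=\min_{a\in[n]}d_a,\qquad m_\infty=\max_{a\in[n]}d_a,\qquad
m_p=\sum_{a\in[n]}d_a^{\,p},\quad p=1,2,3.
\]
The hypotheses on $d$ as $n\to\infty$ are those of \cite{DGHH}.

\begin{assumption}\label{ass:deg}
\mbox{}\\
(D1) \textbf{Comparable degrees:} $m_\infty\le\kappa m_0$ for some constant $\kappa$.\\
(D2) \textbf{Range of the degrees:} $m_\infty\to\infty$ and $m_\infty=o(\sqrt n\,)$.
\hfill$\spadesuit$
\end{assumption}

Let $G$ be the configuration model with degrees $d$, conditioned to have no loops and no multiple edges. (Remark~\ref{rem:loops} covers the convention under which loops are allowed.) Each simple graph with these degrees arises from $\prod_a d_a!$ pairings of half-edges, so $G$ is uniform among such graphs. Let $A$ be its adjacency matrix and $\lambda_1$ the largest eigenvalue of $A$.

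\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:deg}, as $n\to\infty$,
\begin{equation}\label{eq:main}
\Exp[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1),
\qquad
\frac{\lambda_1}{\Exp[\lambda_1]}\to1\ \text{ in probability}.
\end{equation}
More precisely, there is a $C=C(\kappa)$ such that, for all large $n$,
\begin{equation}\label{eq:L2}
\left\|\lambda_1-\Big(\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1\Big)\right\|_{L^2}
\le C\Big(\frac1{\sqrt{m_\infty}}+\frac{m_\infty^2}{n}\Big).
\end{equation}
\end{theorem}

Statement \eqref{eq:main} is the main theorem of \cite{DGHH}. The sharper form \eqref{eq:L2} is what our argument produces.

\head{Breaking of ensemble equivalence.}
Suppose in addition that $m_\infty\gg(\log n)^{2\xi}$ for some $\xi>2$. Then, by \cite[Theorem 1.5]{CLT}, the expected largest eigenvalue of the Chung--Lu graph with edge probabilities $d_ad_b/m_1$ is $m_2/m_1+m_1m_3/m_2^2+o(1)$. In this range, hard constraints therefore lower the expectation by $1+o(1)$. See \cite{DGHM,DGHH} for the interpretation of this shift as non-equivalence of the micro-canonical and canonical ensembles.

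\head{Method.}
Let $v$ be a non-negative unit eigenvector for $\lambda_1$, and let
\[
H=A-\frac{dd^{\mathsf T}}{m_1}.
\]
We stop the expansion used in \cite{EKYY,CLT,DGHH} after three terms. The remainder is then exactly
\[
\frac{\langle v,H^3d\rangle}{\lambda_1^2\,\langle v,d\rangle}.
\]
The denominator is large because $v$ is non-negative and small sets of vertices span too few edges to carry it. The numerator is at most $\|H^3d\|$. Here $H^3$ acts on one given vector, so a second moment is enough and no supremum over the sphere appears. All estimates are made directly under the uniform law on simple graphs. We do not recover the bound on $\|H\|$ in \cite{DGHH}.

The individual tools have precedents. Lemma~\ref{lem:ibp} is a version for unequal degrees of the integration by parts formula of Bauerschmidt, Huang, Knowles and Yau \cite[Corollary 3.2]{BHKY}. We use it to bound second moments in the manner of Chatterjee \cite{Cha}; the link between switchings and exchangeable pairs is discussed by Johnson \cite{Joh}. Lemma~\ref{lem:sub} is a crude form of an estimate of McKay \cite{McK}. Proposition~\ref{prop:perron} combines a standard union bound with the level-set argument from the discrete Cheeger inequality \cite{Alon}, and is close to Hayes' bound on the spectral radius of degenerate graphs \cite{Hay}. Everything we need is proved below.

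\head{Outline.}
Section~\ref{sec:switch} sets up the switching. Section~\ref{sec:bounds} bounds the denominator and the numerator of the remainder. Section~\ref{sec:proof} derives the expansion, evaluates its coefficients and proves Theorem~\ref{thm:main}.

\section{Switchings in simple graphs with a given degree sequence}
\label{sec:switch}

\head{Notation.}
Assumption~\ref{ass:deg} is in force and $n$ is large. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\kappa$. The Euclidean norm is $\|\cdot\|$, and graphs are identified with their edge sets. Abbreviate
\[
\Delta=m_\infty,\qquad \beta=\frac{4\Delta^2}{m_1},\qquad
\varepsilon=\frac1{\sqrt\Delta}+\frac{\Delta^2}{n}.
\]
Since $m_1\ge n\Delta/\kappa$ and $\Delta^2\le n$, we have
\begin{equation}\label{eq:beta}
\beta\lesssim\frac\Delta n\le\frac1\Delta,\qquad \sqrt\beta+\beta\Delta\lesssim\varepsilon.
\end{equation}
In particular, we may assume that $\beta\le\frac14$. For every realisation of $G$,
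\begin{equation}\label{eq:trivial}
m_0\le\lambda_1\le\Delta,\qquad |H_{ab}|\le1,\qquad \sum_b|H_{ab}|\le2\Delta.
\end{equation}

\head{The switching.}
An \emph{arc} is an edge with an orientation, so $G$ has $m_1$ arcs. Given $G$, draw two arcs $(i,j)$ and $(k,l)$ independently and uniformly. From now on $i,j,k,l$ denote these random vertices. Given $G$, each of them equals $a$ with probability $d_a/m_1$.

Let $B$ be the event that $l$ is equal or adjacent to $i$, or that $k$ is equal or adjacent to $j$. Once one arc is fixed, at most $2\Delta(\Delta+1)$ choices of the other lead to $B$. Hence
\begin{equation}\label{eq:blocked}
\Pro(B\mid G,i,j)\le\beta,\qquad \Pro(B\mid G,k,l)\le\beta.
\end{equation}
On $B$ put $G'=G$. On $B^c$ the four vertices are distinct and $il,kj\notin G$, and we let $G'$ be the graph obtained by replacing the edges $ij,kl$ with $il,kj$. It is simple and has degrees $d$. The map
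\[
T\colon (G,i,j,k,l)\mapsto(G',i,l,k,j)
\]
sends $B^c$ to itself and is its own inverse. All outcomes $(G,i,j,k,l)$ are equally likely, so $T$ preserves $\Pro$ on $B^c$.

For a function $x=x(G)$ we write $x'=x(G')$. If $x$ takes values in $\R^n$, put
\[
N(x)^2=\Exp[x_i^2]=\Exp\Big[\sum_a\frac{d_a}{m_1}\,x_a^2\Big].
\]
The value is the same with $j$, $k$ or $l$ in place of $i$.

\head{Two lemmas.}
The first lemma will give all our moment estimates, and the second will be used in a union bound.

\begin{lemma}\label{lem:ibp}
For all $\R^n$-valued functions $x,z$ of $G$,
\begin{equation}\label{eq:ibp}
\frac1{m_1}\Exp\langle x,Hz\rangle
=\Exp\big[x_i'z_l'-x_iz_l\big]+\Exp\big[x_i(z_j-z_l)\one_B\big].
\end{equation}
The last term is at most $2\beta N(x)N(z)$ in absolute value.
\end{lemma}

\begin{proof}
Given $G$, the pair $(i,j)$ is a uniform arc, while $i$ and $l$ are independent. So the left-hand side equals $\Exp[x_iz_j]-\Exp[x_iz_l]$. Applying $T$, we get
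\[
\Exp[x_iz_j\one_{B^c}]=\Exp[x_i'z_l'\one_{B^c}]=\Exp[x_i'z_l']-\Exp[x_iz_l\one_B],
\]
which gives \eqref{eq:ibp}. By \eqref{eq:blocked}, $\Exp[x_i^2\one_B]\le\beta N(x)^2$, and likewise for $z_j$ and $z_l$. The bound follows by Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:sub}
If $F$ is a set of at most $m_1/8$ pairs of distinct vertices, then $\Pro(F\subseteq G)\le\beta^{|F|}$.
\end{lemma}

\begin{proof}
Let $|F|\le m_1/8$ and $ab\notin F$. By \eqref{eq:blocked}, the event
\[
\big\{F\cup\{ab\}\subseteq G,\ (i,j)=(a,b),\ kl\notin F\big\}\cap B^c
\]
has probability at least $\Pro(F\cup\{ab\}\subseteq G)\,m_1^{-1}(1-\beta-2|F|/m_1)$, where the last factor is at least $\frac12$. The map $T$ sends it into $\{F\subseteq G,\ i=a,\ l=b\}$, which has probability $\Pro(F\subseteq G)\,d_ad_b/m_1^2$. Thus $\Pro(F\cup\{ab\}\subseteq G)\le\beta\,\Pro(F\subseteq G)$, and the claim follows by induction.
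\end{proof}

\section{Bounds on $\langle v,d\rangle$ and $\|H^3d\|$}
\label{sec:bounds}

By the Perron--Frobenius theorem, $\lambda_1$ has a unit eigenvector $v$ with non-negative entries, whether or not $G$ is connected. Fix one for each graph.

\subsection{Estimate of the denominator}

\begin{proposition}\label{prop:perron}
There are a constant $c=c(\kappa)>0$ and an event $\cE$ with $\Pro(\cE^c)\lesssim\eee^{-c\Delta}$ such that $\langle v,d\rangle\ge c\Delta\sqrt n$ on $\cE$.
\end{proposition}

\begin{proof}
\textbf{1.} Let $r=\lfloor m_0^2/(8\Delta)\rfloor$, so that $\Delta\lesssim r\le m_0/8$. By \eqref{eq:beta} there is a $K=K(\kappa)\ge1$ with $\eee\beta/r\le K/n$. Write $e(S)$ for the number of edges inside $S\subseteq[n]$, and let $\cE$ be the event that $e(S)\le r|S|$ whenever $|S|\le n/(2K)$.

For $1\le s\le n/(2K)$ we have $rs\le m_1/8$. By Lemma~\ref{lem:sub}, the probability that some set of $s$ vertices spans at least $rs$ edges is at most
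\[
\binom ns\binom{s^2}{rs}\beta^{rs}
\le\Big[\frac{\eee n}{s}\Big(\frac{Ks}{n}\Big)^{r}\Big]^s
\le\big(\eee K\,2^{1-r}\big)^s.
\]
Summing over $s$ gives $\Pro(\cE^c)\lesssim2^{-r}$. Larger sets are covered by the trivial bound $e(S)\le\Delta|S|/2$, so on $\cE$,
\begin{equation}\label{eq:sparse}
e(S)\le r|S|+\frac{K\Delta}{n}|S|^2\qquad\text{for all }S\subseteq[n].
\end{equation}

\smallskip\noindent
\textbf{2.} Apply \eqref{eq:sparse} to $S=\{a\colon v_a^2>\tau\}$ and integrate over $\tau>0$. This gives
\[
\sum_{ab\in G}\min(v_a,v_b)^2
\le r+\frac{K\Delta}{n}\sum_{a,b\in[n]}\min(v_a,v_b)^2
\le r+\frac{K\Delta}{n}\|v\|_1^2.
\]
Also $\sum_{ab\in G}\max(v_a,v_b)^2\le\sum_ad_av_a^2\le\Delta$. By Cauchy--Schwarz,
\[
m_0^2\le\lambda_1^2=4\Big(\sum_{ab\in G}v_av_b\Big)^2
\le4\Delta r+\frac{4K\Delta^2}{n}\|v\|_1^2.
\]
Since $4\Delta r\le m_0^2/2$, we get $\|v\|_1^2\ge n/(8K\kappa^2)$. Finally, $\langle v,d\rangle\ge m_0\|v\|_1$ because $v$ is non-negative.
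\end{proof}

\subsection{Estimate of the numerator}

\begin{proposition}\label{prop:cube}
$\Exp\|H^3d\|^2\lesssim n\Delta^5$.
\end{proposition}

\begin{proof}
Let $N_t=N(H^td)$, and let $D_t$ be the $L^2$-norm of the random variable $\|(H')^td-H^td\|_\infty$. We show that $N_t\lesssim\Delta^{1+t/2}$ for $0\le t\le3$. This suffices, because $\Exp\|H^3d\|^2\le(m_1/m_0)N_3^2$.

\smallskip\noindent
\textbf{1.} Since $H'-H=A'-A$, we have
\[
(H')^td-H^td=\sum_{s=0}^{t-1}(H')^s(A'-A)H^{t-1-s}d.
\]
By \eqref{eq:trivial}, the entries of $(H')^s$ are at most $2\Delta^{s/2}$ in absolute value for $s=0,1,2$. Moreover, $\|(A'-A)z\|_1\le2(|z_i|+|z_j|+|z_k|+|z_l|)$ for every vector $z$. Hence $D_0=0$ and
\begin{equation}\label{eq:D}
D_t\le16\sum_{s=0}^{t-1}\Delta^{s/2}N_{t-1-s},\qquad t=1,2,3.
\end{equation}

\smallskip\noindent
\textbf{2.} Apply Lemma~\ref{lem:ibp} with $z=H^{t-1}d$ and $x=Hz$. The left-hand side of \eqref{eq:ibp} is $\Exp\|x\|^2/m_1\ge N_t^2/\Delta$. On the right-hand side, write
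\[
x_i'z_l'-x_iz_l=(x_i'-x_i)z_l+(x_i'-x_i)(z_l'-z_l)+x_i(z_l'-z_l)
\]
and use Cauchy--Schwarz to obtain
\begin{equation}\label{eq:N}
N_t^2\le\Delta\big(D_tN_{t-1}+D_tD_{t-1}+N_tD_{t-1}+2\beta N_tN_{t-1}\big).
\end{equation}

\smallskip\noindent
\textbf{3.} Clearly $N_0\le\Delta$. Let $1\le t\le3$, and suppose that $N_s\lesssim\Delta^{1+s/2}$ for all $s<t$. Then \eqref{eq:D} gives $D_t\lesssim\Delta^{(t+1)/2}$ and $D_{t-1}\lesssim\Delta^{t/2}$. Since $\beta\lesssim1/\Delta$, \eqref{eq:N} becomes
\[
N_t^2\lesssim\Delta^{2+t}+\Delta^{1+t/2}N_t,
\]
and so $N_t\lesssim\Delta^{1+t/2}$.
\end{proof}

\section{Proof of the main theorem}
\label{sec:proof}

Given $G$, the degree $d_l$ has mean and variance
\[
\mu=\frac{m_2}{m_1}\in[m_0,\Delta],\qquad
\sigma^2=\frac{m_3}{m_1}-\mu^2\in[0,\Delta^2].
\]
In these terms, the centring in \eqref{eq:L2} is $\theta=\mu+\sigma^2/\mu^2$.

\head{Expansion.}
Put $h_t=\langle d,H^td\rangle/m_1$, so that $h_0=\mu$. By the definition of $H$, we have $AH^td=h_td+H^{t+1}d$. Taking the inner product with $v$ gives
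\[
\lambda_1\langle v,H^td\rangle=h_t\langle v,d\rangle+\langle v,H^{t+1}d\rangle.
\]
Use this for $t=0,1,2$ in turn and divide by $\langle v,d\rangle>0$. The result is an identity that holds for every realisation of $G$:
\begin{equation}\label{eq:exp}
\lambda_1=\mu+\frac{h_1}{\lambda_1}+\frac{h_2}{\lambda_1^2}
+\frac{\langle v,H^3d\rangle}{\lambda_1^2\,\langle v,d\rangle}.
\end{equation}

\head{Cases $t=1$ and $t=2$.}
One computation handles both coefficients.

\begin{lemma}\label{lem:coef}
$\|h_1\|_{L^2}\lesssim\varepsilon\Delta$ and $\|h_2-\sigma^2\|_{L^2}\lesssim\varepsilon\Delta^2$.
\end{lemma}

\begin{proof}
Fix $t\in\{1,2\}$. Put $c_1=0$, $c_2=\sigma^2$, $Y=h_t-c_t$ and $w=H^{t-1}d$. Then $h_t=\langle w,Hd\rangle/m_1$, and the entries of $w$ and $w'$ are at most $2\Delta^t$ in absolute value. Lemma~\ref{lem:ibp} with $x=Yw$ and $z=d$ gives
\begin{equation}\label{eq:three}
\Exp[Yh_t]=\Exp\big[(Y'-Y)w_i'd_l\big]+\Exp\big[Y(w_i'-w_i)d_l\big]
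+\Exp\big[Yw_i(d_j-d_l)\one_B\big].
\end{equation}
We take the three terms in order.

The switching changes at most four entries of $Hd$, each by at most $\Delta$. Since $h_1=\langle d,Hd\rangle/m_1$ and $h_2=\|Hd\|^2/m_1$, it follows that $|Y'-Y|\lesssim\Delta^{t+1}/m_1$. The first term is therefore $O(\beta\Delta^{2t})$.

For $t=1$ we have $w'=w$, and the second term vanishes. For $t=2$ we have $w_i'-w_i=(d_l-d_j)\one_{B^c}$. Given $G$, the degrees $d_j$ and $d_l$ are independent and have the same law, so
\[
\Exp[(d_l-d_j)d_l\mid G]=\sigma^2.
\]
In both cases the second term is $c_t\Exp[Y]+O(\Delta^{t}\,\Exp[|Y|\one_B])$.

The third term is $O(\Delta^{t+1}\Exp[|Y|\one_B])$. Subtracting $c_t\Exp[Y]$ from both sides of \eqref{eq:three}, we arrive at
\begin{equation}\label{eq:Y}
\Exp[Y^2]\lesssim\beta\Delta^{2t}+\Delta^{t+1}\,\Exp[|Y|\one_B].
\end{equation}
By \eqref{eq:blocked}, $\Exp[|Y|\one_B]\le\beta\|Y\|_{L^2}$. Hence $\|Y\|_{L^2}\lesssim(\sqrt\beta+\beta\Delta)\Delta^t\lesssim\varepsilon\Delta^t$.
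\end{proof}

\head{Expectation and weak law of large numbers.}
Let $R=\lambda_1-\mu-\sigma^2/\lambda_1^2$, and recall that $\Delta/\kappa\le\lambda_1\le\Delta$. On the event $\cE$ of Proposition~\ref{prop:perron}, the identity \eqref{eq:exp} gives
\[
|R|\lesssim\frac{|h_1|}{\Delta}+\frac{|h_2-\sigma^2|}{\Delta^2}
+\frac{\|H^3d\|}{\Delta^3\sqrt n}.
\]
On $\cE^c$ we use $|R|\lesssim\Delta$. By Lemma~\ref{lem:coef} and Propositions~\ref{prop:perron} and~\ref{prop:cube},
\[
\|R\|_{L^2}\lesssim\varepsilon+\Delta^{-1/2}+\Delta\,\eee^{-c\Delta/2}\lesssim\varepsilon.
\]
The definition of $R$ shows that $|\lambda_1-\mu|\lesssim1+|R|$. Therefore
\[
|\lambda_1-\theta|\le|R|+\sigma^2\big|\lambda_1^{-2}-\mu^{-2}\big|
\lesssim|R|+\frac{|\lambda_1-\mu|}{\Delta}\lesssim|R|+\frac1\Delta,
\]
which proves \eqref{eq:L2}. By (D2), $\varepsilon\to0$, so $\Exp[\lambda_1]=\theta+o(1)$ and $\lambda_1-\Exp[\lambda_1]\to0$ in $L^2$. Since $\Exp[\lambda_1]\ge m_0\ge1$, it follows that $\lambda_1/\Exp[\lambda_1]\to1$ in probability. This proves Theorem~\ref{thm:main}.\qed

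\begin{remark}\label{rem:loops}
A footnote in \cite{DGHH} lets simple graphs have loops. Theorem~\ref{thm:main} also holds under that convention. Allow at most one loop per vertex, contributing $2$ to the degree and to $A_{aa}$, and let $L$ be the number of loops. Give each graph weight $1$ (the uniform law) or $2^{-L}$ (the conditioned configuration model). Count a loop as two arcs, and enlarge $B$ by the event that a chosen arc is a loop. Then $T$ leaves the loops unchanged, so it still preserves $\Pro$ on $B^c$.

Given $G$ and any one of $i,j,k,l$, the event $B$ has probability at most $\beta+4/m_0\lesssim1/\Delta$. Lemma~\ref{lem:ibp} holds with this number in place of $\beta$, and Proposition~\ref{prop:cube} follows as before, now with $|H_{ab}|\le2$. In the proof of Lemma~\ref{lem:sub} the factor $1-\beta-2|F|/m_1$ drops by at most $2/m_0$, and so is still at least $\frac12$ for large $n$. The proof of Proposition~\ref{prop:perron} applies to the edges that are not loops, with $\lambda_1-2$ in place of $\lambda_1$.

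In \eqref{eq:Y} we now use $\Pro(B\mid G)\le\beta+4L/m_1$, which adds $O(\Delta^t\|L/n\|_{L^2})$ to the bound on $\|Y\|_{L^2}$. To control this term, replace a loop at $a$ and an edge $bb^*$ by $ab$ and $ab^*$, where $b\ne b^*$ and neither is equal or adjacent to $a$. At least $m_1/2$ arcs $(b,b^*)$ qualify, each resulting graph arises in at most $\Delta^2$ ways, and the weight does not decrease. So $a$ has a loop with probability at most $\beta$, and $\|L/n\|_{L^2}\le(\Exp[L]/n)^{1/2}\le\sqrt\beta\lesssim\varepsilon$.
\hfill$\spadesuit$
\end{remark}

\end{document}
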